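# Nonlinear random matrix theory with one weight matrix: the spectrum of the first $n$ states of an orbit

Claude

*Autonomous unpublished manuscript*

## Abstract

The spectral theory of $f(WX)$ assumes that the weights are independent of the vectors they act on. A recurrent network generates those vectors itself. We study the noiseless recursion $y_{t+1}=f(Wy_t)$, with one $n\times n$ Gaussian matrix $W$ and one Gaussian initial pre-activation. The function $f$ is Lipschitz and nonlinear, with Gaussian mean zero and variance one. We assume either that the states are normalized or that unit variance is a stable fixed point of the variance map. For $T/n\to\alpha\in(0,1]$, we prove that the Gram matrix of the first $T$ states has a limiting spectrum. It is the unique fixed point of the map that carries a spectrum through a layer with fresh weights. If the linear Hermite coefficient of $f$ vanishes, it is the Marchenko–Pastur law. Under the same assumptions on $f$, we also show that sharing one weight matrix across up to $n^{1/4}$ layers does not change the limiting spectrum produced by proportionally many Gaussian inputs.

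**Keywords:** Recurrent neural networks, Random matrix theory, Weight sharing.

## 1. Introduction

Many neural networks apply the same weights repeatedly. Recurrent networks, reservoir computers and weight-tied deep networks all do so, as does the standard random model of cortical chaos (Sompolinsky et al., 1988). In each case, the singular values of the matrix of visited states determine how many directions the activity occupies and how much a linear readout can memorize.

For a layer with independent weights and data, Pennington and Worah (2017) found that these singular values depend on a normalized activation function through a single number $\zeta$. When $\zeta=0$ they follow the Marchenko–Pastur law, as if the entries were independent. Pennington and Worah conjectured that this persists through depth, and read the conjecture as a statement of universality in the data matrix.

We test this universality in the case where there is no independent data matrix at all. Each column of the input is the previous column of the output, so a single vector and a single matrix $W$ determine everything. The regime of random matrix theory is the one in which the number of steps $T$ is proportional to the width $n$. At $T=n$, the matrix of states has as many entries as $W$.

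### 1.1 Our contribution

Under the assumptions of Section 2.1, and for $T/n\to\alpha\le1$, Theorem 1 shows that *one orbit of one layer has the same limiting spectrum as $T$ independent inputs sent through infinitely many independent layers.*

The orbit gradually reveals $W$, so a fixed fraction of each new pre-activation is determined by the past. Direct perturbation bounds also grow exponentially with time. We show that an arbitrarily small part of the unrevealed weights acts as a source of noise, that the dynamics amplifies this noise until the past is forgotten, and that the conditions for this amplification renew themselves after a bounded number of steps.

Theorem 2 treats many Gaussian inputs and a shared weight matrix, for every aspect ratio and every depth up to $n^{1/4}$. For $\zeta=0$ it gives the weight-tied form of the Pennington–Worah conjecture in that range.

### 1.2 Applications of our results

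In the setting of Theorem 1, we compute the effective dimension of the limiting spectrum and the training error of a ridge readout that memorizes a random sequence. We prove that the error is nondecreasing in $\zeta$. Among the activations covered, those with $\zeta=0$ are therefore optimal for this task.

### 1.3 Related work

Louart et al. (2018) treated one layer with deterministic data, and Péché (2019) identified the Pennington–Worah law with a linear-plus-noise model. For a fixed number of independent layers, and under regularity assumptions on $f$, Benigni and Péché (2021) proved the conjecture and Fan and Wang (2020) found the layer map (4) below.

Mean-field theory for discrete-time recurrent networks appears in Molgedey et al. (1992) and, rigorously for bounded times, in Moynot and Samuelides (2002). We use the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011), in the Gram–Schmidt form found in Li and Wei (2022) and Reeves (2025). Reeves reaches $o(\log n)$ steps for general Lipschitz iterations. Li and Wei reach polynomially many steps for particular estimation algorithms.

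The closest predictions come from physics. Clark et al. (2023) computed the dimension of chaotic activity. Shen and Hu (2025) proposed that its stationary covariance equals that of a noisy linear network. They split the activity into a linear response and a residual, as we do, and saw a Marchenko–Pastur spectrum for the residual in simulations. Clark (2026) derived their ansatz by a non-rigorous cavity method. Zavatone-Veth (2026) studied the stationary covariance spectrum of the linear discrete-time model. We know of no earlier limit theorem for the Gram spectrum of a noiseless orbit of such a network over a time proportional to $n$.

## 2. Preliminaries

### 2.1 Notation

For vectors in $\mathbb R^n$, set $\langle x,y\rangle=x\cdot y/n$ and $\|x\|^2=\langle x,x\rangle$. For matrices, $\|B\|$ is the operator norm, $\|B\|_F$ is the Frobenius norm, $\tau(B)=\operatorname{tr}B/n$, and $\|B\|_4=(n^{-1}\sum_{ij}B_{ij}^4)^{1/4}$. Note that $|\tau(B)|\le\|B\|_4\le\|B\|$.

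Let $Z$ be a standard normal variable, and let $f$ be Lipschitz with

$$\mathbf Ef(Z)=0,\qquad \mathbf Ef(Z)^2=1,\qquad a=\mathbf EZf(Z),\qquad \zeta=a^2<1. \tag{1}$$

The inequality says exactly that $f$ is not linear. Put $r(x)=f(x)-ax$ and $V(q)=\mathbf Ef(\sqrt qZ)^2$.

Let $W\in\mathbb R^{n\times n}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $z_0\sim\mathcal N(0,I_n)$ be independent of $W$. Define

$$y_t=\lambda_tf(z_t),\qquad z_{t+1}=Wy_t,\qquad Y=(y_1,\dots,y_T),\qquad M=\tfrac1nY^TY. \tag{2}$$

We always assume that we are in one of two cases.

* **Plain:** $\lambda_t=1$ and $|V'(1)|<1$.
* **Normalized:** $\lambda_t=1/\|f(z_t)\|$, with $\lambda_t=1$ if $f(z_t)=0$. No further condition is placed on $f$.

### 2.2 Spectral density and the layer map

Write $\rho_M$ for the empirical eigenvalue distribution of $M$. The Stieltjes transform of a law $\mu$ is $G(z)=\int\mu(dx)/(z-x)$.

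Suppose that an $n\times T$ matrix $N$ has i.i.d. $\mathcal N(0,\Sigma)$ rows, that $T/n\to\alpha$, and that $\rho_\Sigma\to\nu$. Then $\rho_{N^TN/n}$ converges to a law $\mathrm{MP}_\alpha\boxtimes\nu$ whose transform satisfies (Silverstein, 1995)

$$G(z)=\int\frac{\nu(dx)}{z-x(1-\alpha+\alpha zG(z))}. \tag{3}$$

The point mass at $1$ gives the Marchenko–Pastur law $\mathrm{MP}_\alpha$. The *layer map* is

$$\Pi(\mu)=\mathrm{MP}_\alpha\boxtimes\operatorname{Law}(1-\zeta+\zeta x),\qquad x\sim\mu. \tag{4}$$

If $N$ is standard Gaussian with columns $N_t$, and $\Sigma,\Sigma'$ are diagonal, then $N(\Sigma-\Sigma')N^T/n$ has trace norm at most $\sum_t|\Sigma_{tt}-\Sigma'_{tt}|\,\|N_t\|^2$. By Lidskii's inequality, $\Pi$ therefore contracts the Wasserstein-1 distance by the factor $\zeta$. So $\Pi$ has a unique fixed point $\mu_{\alpha,\zeta}$ among laws on $[0,\infty)$ with finite mean, and its iterates converge to that point.

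### 2.3 Gaussian tools

We use Gaussian concentration, the Gaussian Poincaré inequality, and the covariance formula

$$\operatorname{Cov}(\phi(g),\psi(g))=\int_0^1\mathbf E\,\nabla\phi(g)\cdot\nabla\psi(g^\rho)\,d\rho,\qquad g^\rho=\rho g+\sqrt{1-\rho^2}\,g', \tag{5}$$

where $g,g'$ are independent standard Gaussian vectors. Our use of (5) for normal approximation follows Chatterjee (2009). We also use that $\limsup_n\|W^j\|\le j+1$ almost surely for each fixed $j$ (Bai and Yin, 1986).

## 3. The spectrum of $M$

### 3.1 Main results

**Theorem 1.** *Assume (1), in the plain or the normalized case, and let $T/n\to\alpha\in(0,1]$. Then $\rho_M\to\mu_{\alpha,\zeta}$ weakly in probability. The Stieltjes transform of the limit satisfies*

$$G(z)=\int\frac{\mu_{\alpha,\zeta}(dx)}{z-(1-\zeta+\zeta x)(1-\alpha+\alpha zG(z))}. \tag{6}$$

For the second result, let $Y^0\in\mathbb R^{n\times m}$ have i.i.d. standard normal entries, independent of $W$. Set $Y^l=f(WY^{l-1})$ with the same $W$ in every layer. In the normalized case, rescale each column of $Y^l$, $l\ge1$, to norm one.

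**Theorem 2.** *Assume (1), in the plain or the normalized case. Let $m/n\to\alpha\in(0,\infty)$ and $1\le L=L(n)\le n^{1/4}$. Then the Lévy distance between the eigenvalue distribution of $(Y^L)^TY^L/n$ and $\Pi^L(\mathrm{MP}_\alpha)$ tends to zero in probability.*

Theorem 1 is proved in Section 4 and Theorem 2 in Appendix A.

### 3.2 Special cases

#### 3.2.1 $\zeta=0$

Here $\Pi$ is constant, and (6) becomes $\alpha zG^2-(z-1+\alpha)G+1=0$. Both theorems then give $\mathrm{MP}_\alpha$. The normalized case includes the centered absolute value used by Pennington and Worah. The plain case includes the centered and rescaled $\cos2x$, for which $V'(1)=8/(e^4-1)$.

#### 3.2.2 The hyperbolic tangent

Consider $z_{t+1}=gW\tanh z_t$ with gain $g>1$. Start it from $\mathcal N(0,qI)$, where $q>0$ solves $q=g^2\mathbf E\tanh^2(\sqrt qZ)$. After rescaling, this is (2) with $f(x)=g\tanh(\sqrt qx)/\sqrt q$. Since $0<xf'(x)<f(x)$ for $x>0$, we have $V'(1)=\mathbf EZf(Z)f'(Z)\in(0,1)$. Theorem 1 thus applies for every $g>1$.

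## 4. Proof of Theorem 1

Until the last paragraph of this section, $\alpha<1$. Fix $\beta>0$ with $\alpha<1-3\beta$, and fix $\delta\in(0,1)$. Starting times $t$ will be at most $(1-2\beta)n$.

A term $o(1)$ tends to zero as $n\to\infty$, uniformly in $t$, with all other lengths and bounds fixed. "Bounded" means bounded independently of $n$ and $t$. The constants $C$ and $\theta\in(0,1)$ may change from line to line. Their dependence on lengths, if any, is shown by a subscript or stated.

### 4.1 Revealing the weights

Write $W=\sqrt{1-\delta^2}\,W_\circ+\delta W'$, where $W_\circ,W'$ are independent copies of $W$. We reveal $W_\circ$ at once and $W'$ one direction at a time.

Let $e_0,e_1,\dots$ be the Gram–Schmidt orthonormalization of $y_0,y_1,\dots$ for $\langle\cdot,\cdot\rangle$. If a step degenerates, choose a new orthogonal unit vector by a fixed rule. Put $g_{t+1}=W'e_t$ and $\mathcal F_t=\sigma(W_\circ,z_0,g_1,\dots,g_t)$. Any auxiliary randomness independent of the network may be included in every $\mathcal F_t$.

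Let $P_t$ project onto the orthogonal complement of $e_0,\dots,e_{t-1}$, and let $A_t=\mathbf E[W\mid\mathcal F_t]$. The vector $e_t$ is $\mathcal F_t$-measurable. By induction, $g_{t+1}$ is standard Gaussian and independent of $\mathcal F_t$, and given $\mathcal F_t$ the matrix $W$ has the law of $A_t+\delta\tilde WP_t$, with $\tilde W$ a fresh copy of $W$. Moreover,

$$A_{t+1}x=A_tx+\delta\langle e_t,x\rangle g_{t+1},\qquad z_{t+1}=A_{t+1}y_t. \tag{7}$$

The steps after time $t$, which we call the *window at $t$*, therefore satisfy

$$z_{t+j}=A_ty_{t+j-1}+\sum_{s=1}^jc_{js}g_{t+s},\qquad c_{js}=\delta\langle e_{t+s-1},y_{t+j-1}\rangle. \tag{8}$$

The matrix $c$ is lower triangular. With $\kappa_t=\delta\|P_ty_t\|$,

$$(cc^T)_{jl}=\delta^2\langle y_{t+j-1},P_ty_{t+l-1}\rangle,\qquad c_{jj}=\kappa_{t+j-1}. \tag{9}$$

We also allow $t=-1$. For this we set $\mathcal F_{-1}=\sigma(W_\circ)$, $A_{-1}=A_0$, $P_{-1}=I$, $y_{-1}=e_{-1}=0$, $g_0=z_0$ and $c_{11}=\kappa_{-1}=1$. The only change to (9) is an additional $1$ in $(cc^T)_{11}$.

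### 4.2 Words

A *word* in a matrix $A$ is a product $U(A)=D_0L_1D_1\cdots L_pD_p$ with $p\ge0$. The $D_i$ are bounded diagonal matrices, the first $j$ letters $L_i$ equal $A$, and the remaining letters equal $A^T$. For $p\ge1$, the word is *pure* if $j\in\{0,p\}$ and *bare* if $D_0=D_p=I$.

For $\sigma<1/2$, let $\mathcal S_\sigma$ be the set of vectors that are constant outside some set of at most $\sigma n$ coordinates.

**Lemma 3.** *With probability tending to one, the following hold for all $t$, with $A=A_t$ and $Q=A^TA+\delta^2P_t$. The exponent $j\ge1$, the number $\sigma$ and the word lengths are fixed, and the errors are uniform in the diagonals.*

1. *$\|A^j\|\le j+1+o(1)$.*
2. *$|\langle x,A^jx'\rangle|\le C_j\sqrt{\sigma\log(1/\sigma)}\,\|x\|\|x'\|$ for $x,x'\in\mathcal S_\sigma$.*
3. *$\|U(A)\|_4=o(1)$ for pure words, and $\|U(A)-\tau(U(A))I\|_4=o(1)$ for bare words.*
4. *$\tau((Q-I)U(A))=o(1)$ for all words.*

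**Proof.** First let $A$ be any bounded deterministic matrix, let $P$ be a projection, and set $\hat W=A+\delta\tilde WP$. For $l\le j<l'$, let $U_{ll'}$ be the part of $U$ strictly between the letters $L_l$ and $L_{l'}$. Let $U^{ll'}$ be what remains when that part and the two letters are deleted. Then, in operator norm,

$$\mathbf EU(\hat W)=U(A)+\delta^2\sum_{l\le j<l'}\mathbf E\tau\big(PU_{ll'}(\hat W)\big)\,U^{ll'}(A)+O(1/n). \tag{10}$$

To see this, telescope $U(\hat W)-U(A)$ according to the leftmost factor $\tilde W$ or $\tilde W^T$, and integrate that factor by parts. Contraction with a later letter of the same kind transposes the intervening matrix and divides it by $n$. This proves (10) for pure words. Contraction with a letter of the other kind gives the displayed trace. That trace has variance $O(n^{-2})$, so it can be replaced by its mean, and the pure case applies to the remaining suffix.

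We next establish the estimates for $W$. Take $A=0$, $\delta=1$ and $P=I$ in (10). Up to $O(1/n)$, the mean of a pure word in $W$ is zero, the mean of a bare word is scalar, and $\mathbf E\,WU(W)W^T=\mathbf E\tau(U(W))I$. Each entry of a word fluctuates by $O(n^{-1/2})$ in $L^4$. So for fixed diagonals the quantities

$$\|U(W)\|_4\ \ (\text{pure}),\qquad\|U(W)-\tau(U(W))I\|_4\ \ (\text{bare}),\qquad|\tau(WU(W)W^T-U(W))|$$

have mean $o(1)$. They are $O(n^{-1/4})$-Lipschitz for the Frobenius norm on the convex set $\{\|W\|\le3\}$, whose complement has exponentially small probability. A deviation of size $s$ on this set has probability at most $2\exp(-cs^2n^{3/2})$. An $s$-net of the diagonals has only $(C/s)^{O(n)}$ points. Hence the suprema over all diagonals also have mean $o(1)$.

Statement 1 for $W$ is the Bai–Yin bound. For statement 2, note that $\mathcal S_\sigma$ is a union of $\exp(Cn\sigma\log(1/\sigma))$ subspaces of dimension at most $\sigma n+1$. For unit vectors, $\langle x,W^jx'\rangle$ has mean $O(1/n)$ and tails $2\exp(-c_js^2n)$ on $\{\|W\|\le3\}$. Nets in these subspaces give the claim. In both statements, the excess over the stated bound has mean $o(1)$.

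By Doob's maximal inequality, the conditional means of all these error terms given $\mathcal F_t$ are $o(1)$ for all $t$ at once, with probability tending to one. Jensen's inequality first gives $\|A_t\|\le2+o(1)$. Together with (10), it then gives statements 1 and 2 and the pure case of 3. If $U$ is bare, each $U^{ll'}$ is the identity, a pure word or a shorter bare word. So the bare case follows by induction.

Finally, apply (10) to $WU(W)W^T$ and take traces. A contraction involving exactly one of the two outer letters leaves a pure word, whose trace is $o(1)$. The other terms add up to $\tau(Q\,\mathbf E[U(W)\mid\mathcal F_t])+o(1)$. Hence $\tau((Q-I)\mathbf E[U(W)\mid\mathcal F_t])=o(1)$. Statement 4 follows from (10) by induction on the length. ∎

### 4.3 Chains

Fix deterministic $A$ and $P$ satisfying the conclusions of Lemma 3, and let $g_1,\dots,g_p$ be independent standard Gaussian vectors. Put $F(u,v)=\mathbf Ef(u+\sqrt vZ)$. A *chain* is a sequence

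$$x_j=Aw_{j-1}+\sum_sc_{js}g_s,\qquad w_j=\varphi_j(x_j),\qquad 1\le j\le p. \tag{11}$$

Here $w_0$ is deterministic with $\|w_0\|\le2$, and each $\varphi_j$ has the form $\lambda F(\cdot,v)$ with $v\ge0$. All scalar parameters are deterministic and bounded.

A hat denotes subtraction of the mean. Set $u_j=\mathbf Ex_j$, $m_j=\mathbf Ew_j$ and $v_j=\mathbf E\|\hat x_j\|^2$. Let $\mathcal X$ consist of the linear combinations of the $\hat x_j$ with bounded coefficients.

**Lemma 4.** *The following hold uniformly over chains and over bounded deterministic matrices $B$.*

*(a) Let $X_1,\dots,X_q\in\mathcal X$. The Wasserstein-2 distance from the law of $(X_1(i),\dots,X_q(i))$ to the centered Gaussian law with covariance $(\mathbf E\langle X_k,X_l\rangle)_{k,l}$ is $o(1)$ in mean square over $i$.*

*(b) The matrix $(\mathbf E\langle\hat x_j,\hat x_l\rangle)_{j,l}$ is at least $cc^T-o(1)$ as a quadratic form, and*

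$$\mathbf E\langle\hat x_{j+1},\hat x_{l+1}\rangle=\mathbf E\langle\hat w_j,(I-\delta^2P)\hat w_l\rangle+(cc^T)_{j+1,l+1}+o(1).$$

*(c) Let $X,X'\in\mathcal X$ have $\mathbf E\|X\|^2=\mathbf E\|X'\|^2=1$, and put $h=r(X)$. Then:*

* *$\mathbf E\langle h,Bh\rangle=(1-\zeta)\tau(B)+o(1)$.*
* *If $\mathbf E\langle X,X'\rangle=0$, then $\mathbf E\langle h,Br(X')\rangle=o(1)$.*
* *If $\mathbf E\langle X,\hat x_l\rangle=0$ for $1\le l\le j$, then $\mathbf E\langle h,Bw_j\rangle$ and $\mathbf E\langle h,Bx_{j+1}\rangle$ are $o(1)$.*

**Proof.** Smooth $r$ and the $\varphi_j$ at a scale that tends to zero slowly. This changes every vector, and every covariance in the hypotheses, by $o(1)$. First derivatives stay bounded. Second derivatives only multiply the errors from Lemma 3 and negative powers of $n$, so their slow growth is harmless.

For $X\in\mathcal X$, the Jacobian $\partial_sX$ with respect to $g_s$ is a bounded combination of $I$ and words $AD\cdots AD$. The diagonals of these words are Lipschitz functions of $g$. Therefore

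$$\Gamma=\sum_s\partial_sX(g)\,\partial_sX'(g^\rho)^T$$

is a bounded combination of $I$, pure words and bare words.

*(a)* By Lemma 3(3), $\Gamma_{ii}-\tau(\Gamma)$ is $o(1)$ on average over $i$. By Poincaré's inequality, $\tau(\Gamma)$ has variance $o(1)$. By (5), $\int_0^1\mathbf E\tau(\Gamma)d\rho=\mathbf E\langle X,X'\rangle$. Applying (5) again, for smooth $\psi$ with bounded gradient,

$$\mathbf E\,X_k(i)\psi=\sum_l\mathbf E\langle X_k,X_l\rangle\,\mathbf E\,\partial_l\psi+o(1) \tag{12}$$

on average over $i$, where $\psi$ is evaluated at $(X_1(i),\dots,X_q(i))$. For complex exponentials $\psi$, this is the differential equation of the Gaussian characteristic function, up to $o(1)$. The coordinates are centered Lipschitz functions of $g$, so they are uniformly sub-Gaussian. Convergence of characteristic functions therefore gives (a).

*(b)* We have $\hat x_{j+1}=A\hat w_j+\sum_sc_{j+1,s}g_s$. The cross terms $\mathbf E\langle g_s,A\hat w_j\rangle=\mathbf E\tau(A\,\partial_sw_j)$ are combinations of traces of pure words, and so are $o(1)$. This proves the inequality. By (5) and Lemma 3(4), $\mathbf E\langle\hat w_j,(Q-I)\hat w_l\rangle=o(1)$, which proves the identity.

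*(c)* Let $\psi$ act coordinatewise by uniformly Lipschitz functions, smoothed as above. Define its *remainder* by

$$R=\psi(X)-\mathbf E\psi(X)-\bar DX,\qquad\bar D=\operatorname{diag}\mathbf E\psi'(X).$$

Then $\partial_sR=\Delta\,\partial_sX$, where $\Delta=\operatorname{diag}\psi'(X)-\bar D$ has centered entries. We claim that any two remainders satisfy

$$\mathbf E\langle R,Bg_s\rangle=o(1),\qquad\mathbf E\langle R,BR'\rangle=\frac1n\sum_iB_{ii}\,\mathbf ER(i)R'(i)+o(1). \tag{13}$$

Call a random vector $b$ *frozen* if $\mathbf E\|b-\mathbf Eb\|^2=o(1)$. For such a vector, $\mathbf E\langle\operatorname{diag}\Delta,b\rangle=o(1)$.

Consider the diagonal of a product of bounded deterministic matrices and our random diagonal matrices. Its derivative with respect to one random diagonal is the entrywise product $U_-\circ U_+^T$, where $U_-$ and $U_+$ are the factors to the left and right. We have $n^{-1}\|U_-\circ U_+^T\|_F^2\le\|U_-\|_4^2\|U_+\|_4^2$. By Poincaré's inequality and Lemma 3(3), the diagonal of the product is frozen if each random factor satisfies one of two conditions:

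* (i) $U_-$ or $U_+$ is a pure word.
* (ii) $U_-$ is $I$ or a bare word, and $\mathbf E\|\operatorname{diag}U_+\|^2=o(1)$.

Now $\mathbf E\langle R,Bg_s\rangle=\mathbf E\tau(\Delta\,\partial_sX\,B^T)$, and $\operatorname{diag}(\partial_sX\,B^T)$ is frozen by (i). This proves the first part of (13).

For the second part we may assume that $B$ has zero diagonal. By (5), the expectation equals $\int_0^1\mathbf E\tau(\Delta\Gamma\Delta'B^T)d\rho$, with $\Delta'$ evaluated at $g^\rho$. So it suffices to show that $\operatorname{diag}(\Gamma\Delta'B^T)$ is frozen.

First let $U=A^TD\cdots DA^T$ be a bare pure word, and put $b=\operatorname{diag}(U\Delta'B^T)$. This vector is frozen by (i). If $D_*$ is the diagonal matrix with entries $\mathbf Eb$, then

$$\|\mathbf Eb\|^2=\mathbf E\big\langle\operatorname{diag}\Delta',\operatorname{diag}(B^TD_*U)\big\rangle=o(1),$$

because the second vector is also frozen by (i). Thus $\mathbf E\|b\|^2=o(1)$.

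Now examine any term of $\Gamma\Delta'B^T$. A random diagonal coming from $\partial_sX$ satisfies (i). One coming from $(\partial_sX')^T$ has right factor $U\Delta'B^T$ with $U$ as above, so it satisfies (i) or (ii). The factor $\Delta'$ has right factor $B^T$, whose diagonal is zero, so it too satisfies (i) or (ii). This proves (13).

Since $\mathbf Er(Z)=\mathbf EZr(Z)=0$, part (a) and (12) show that $h$ differs from its remainder by $o(1)$ in mean square. The first two assertions of (c) now follow from (13) and (a).

We prove the third by induction on $j$, for all $B$ at once. For $j=0$ it follows from $\|\mathbf Eh\|=o(1)$ and (13). For $j\ge1$, write $w_j=m_j+\bar D\hat x_j+R'$, where $R'$ is the remainder of $\varphi_j(u_j+\hat x_j)$. The deterministic term contributes $o(1)$. The linear term is covered by the induction hypothesis with $B\bar D$ in place of $B$. The last term contributes $o(1)$ by (13), because $X(i)$ and $\hat x_j(i)$ are asymptotically independent by (a). The assertion for $x_{j+1}$ then follows from (11) and (13). ∎

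### 4.4 Stability within a window

Put $\kappa_*=\frac12\delta\beta\sqrt{1-\zeta}$. Call $t$ *admissible* if $\|y_t\|\le2$ and $\kappa_t\ge\kappa_*$.

**Lemma 5.** *For each fixed $j\ge1$, with probability tending to one, $\|y_{t+j}\|$, $\lambda_{t+j}$ and $1/\kappa_{t+j}$ are bounded over all admissible $t$.*

**Proof.** Given $\mathcal F_t$, the projection $P_{t+1}$ is known, and $z_{t+1}=b+\kappa_tg_{t+1}$ with $b=A_ty_t$. The conditional mean of $\|P_{t+1}f(z_{t+1})\|^2$ is at least

$$\frac1n\sum_i(P_{t+1})_{ii}\operatorname{Var}f(b_i+\kappa_tZ).$$

We have $\tau(P_{t+1})\ge\beta$, and all but $\beta n/2$ of the $b_i$ lie in a bounded interval. On that interval the variance is bounded below, since $f$ is not constant. By concentration, $\|P_{t+1}f(z_{t+1})\|$ is bounded below and $\|f(z_{t+1})\|$ is bounded above, except with exponentially small probability. This gives the case $j=1$, and we iterate. ∎

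By (8), an admissible window is a chain with $A=A_t$, $x_j=z_{t+j}$ and $w_j=y_{t+j}$, except that its scalar parameters are random. To handle this, condition on $\mathcal F_t$ and consider all chains built from $A_t$, $w_0=y_t$ and $g_{t+1},\dots,g_{t+p}$. We say that they are *based at $t$*.

Let $b,b'$ be vectors of the form $x_j$, $w_j$, $X$ or $r(X)$, with $X\in\mathcal X$. Let $B$ belong to a given finite list of bounded $\mathcal F_t$-measurable matrices that includes $I$ and $P_t$. For fixed parameters, $\langle b,Bb'\rangle$ deviates from its mean by more than $n^{-1/4}$ with probability $O(e^{-c\sqrt n})$. There are boundedly many parameters, and the dependence on them is Hölder continuous. A net of polynomial size gives, with probability tending to one,

$$\langle b,Bb'\rangle=\mathbf E\langle b,Bb'\rangle+o(1)\quad\text{for all admissible }t\text{ and all parameters}. \tag{14}$$

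Through the end of Section 4.5 we work on this event and on those of Lemmas 3 and 5. There, $\mathbf E$ denotes the mean over the Gaussian vectors at fixed parameters, *evaluated afterwards at the realized parameters*. The argument is then deterministic.

Lemma 4, (9) and (14) give, in every admissible window,

$$u_{j+1}=Am_j,\qquad m_j=\lambda_{t+j}F(u_j,v_j)+o(1)\quad(j\ge1), \tag{15}$$

$$\mathbf E\langle\hat x_{j+1},\hat x_{l+1}\rangle=\mathbf E\langle\hat w_j,\hat w_l\rangle+\delta^2\langle m_j,P_tm_l\rangle+o(1)\quad(j,l\ge0). \tag{16}$$

For $t=-1$, add $1$ to the right side of (16) when $j=l=0$. Put $d_j=\|u_j\|+|v_j-1|$.

**Lemma 6.** *There are $\varepsilon\in(0,1)$, $C$ and $\theta<1$, depending only on $f$, such that in an admissible window $d_k\le\varepsilon$ implies $d_{k+j}\le C\theta^jd_k+o(1)$ for every fixed $j$.*

**Proof.** We omit additive $o(1)$ terms, renumber so that $k=0$, and write $d=d_0$. Choose $\theta_0<1$ larger than $|a|$ and, in the plain case, larger than $|V'(1)|$. By Lemma 3(1), $|a|^{j-1}\|A^j\|\le C\theta_0^j$. Define

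$$[u]=\sup\{\langle x,u\rangle:\ x\in\mathcal S_\sigma,\ \|x\|\le1\}.$$

This dominates both the absolute value of the average of $u$ and the norm of $u$ restricted to any $\sigma n$ coordinates.

For $v$ near $1$ we have $|F(0,v)|\le C|v-1|$ and

$$|F(u,v)-F(0,v)-au|\le C|u|\min(1,|u|+|v-1|).$$

Outside the $\sigma n$ largest coordinates of $u_j$, all entries are at most $\|u_j\|/\sqrt\sigma$ in absolute value. Also $\lambda_{t+j}=1+O(d_j)$, by (14) and Lemma 4(a). So for small $d_j$,

$$m_j=au_j+s_j+s_j',\qquad s_j\in\mathcal S_\sigma,\quad\|s_j\|\le C(|v_j-1|+[u_j]),\quad\|s'_j\|\le Cd_j^2/\sqrt\sigma. \tag{17}$$

By (16), $v_{j+1}=\mathbf E\|w_j\|^2+O(d_j^2)$. In the normalized case, $\mathbf E\|w_j\|^2=1$. In the plain case it is the average over $i$ of $H(u_j(i),v_j)$, where $H(u,v)=\mathbf Ef(u+\sqrt vZ)^2$. Uniformly in $u\in\mathbb R$, we have $H(u,v)=V(v)+u\,\partial_uH(0,v)+O(u^2)$. In both cases,

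$$|v_{j+1}-1|\le\theta_0|v_j-1|+C[u_j]+Cd_j^2. \tag{18}$$

Fix $J$. For small $d$, these bounds give $d_j\le C_Jd$ for $j\le J$. They also give

$$u_j=(aA)^ju_0+\sum_{l<j}a^{j-l-1}A^{j-l}(s_l+s_l'). \tag{19}$$

By Lemma 3(2),

$$[u_j]\le C\theta_0^jd+C_J\big(\sqrt{\sigma\log(1/\sigma)}+d/\sqrt\sigma\big)d.$$

Choose $\sigma$, and then $\varepsilon$, so small that the last term and all quadratic terms are at most $\theta_0^Jd$. Then $[u_j]\le C\theta_0^jd$. Next, (18) gives $|v_j-1|\le C(j+1)\theta_0^jd$. Finally, (17) and (19) give $d_J\le C(J+1)^2\theta_0^Jd$, where $C$ does not depend on $J$. Take $J$ so large that this is at most $d/2$, and iterate. ∎

### 4.5 Regeneration

The map $\Psi(\rho)=\zeta\rho+(1-\zeta)\rho^2$ is increasing, and its iterates tend to zero on $[0,1)$. Fix $k$ with $\Psi^{k-1}(1-\kappa_*^2)\le\varepsilon^2/16$. Call $t$ *good* if it is admissible and its window has $d_k\le\varepsilon$.

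The time $-1$ is good, since its window has $d_1=0$. In a good window, Lemma 6 and (14) show that $d_j$ is at most $C\theta^j+o(1)$. The same bound holds for the distances of $\|z_{t+j}\|$, $\|y_{t+j}\|$ and $\lambda_{t+j}$ from $1$.

Let $X_1,X_2,\dots$ be the Gram–Schmidt orthonormalization of $\hat x_1,\hat x_2,\dots$ for the inner product $\mathbf E\langle\cdot,\cdot\rangle$. By Lemmas 4(b) and 5, the covariance matrix of $\hat x_1,\dots,\hat x_j$ has a bounded inverse, so $X_j\in\mathcal X$. Put $h_j=r(X_j)$, and define the *residual* of the orbit by

$$\xi_t=y_t-az_t=y_t-aWy_{t-1}\qquad(t\ge1).$$

**Lemma 7.** *In a good window, $\|\xi_{t+j}-h_j\|\le C\theta^j+o(1)$.*

**Proof.** Let $\iota_j=(\mathbf E\langle X_j,\hat x_j\rangle)^2$, which is the squared distance from $\hat x_j$ to the span of its predecessors. Put $\omega_j=\iota_j/v_j$. The second term in (16) is positive semidefinite, and the coefficients attaining the distance are bounded. So Lemma 4(a) gives

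$$\iota_{j+1}\ge\frac{\lambda_{t+j}^2}n\sum_i\mathbf E\operatorname{Var}\big(f(u_j(i)+N_j)\,\big|\,N_1,\dots,N_{j-1}\big)-o(1),$$

where $(N_l)$ is a centered Gaussian vector with the covariance of $(\hat x_l)$.

Let $f_{i,q}$ be the normalized Hermite coefficients of $f(u_j(i)+\sqrt{v_j}\,\cdot)$. The $i$th summand equals

$$\sum_{q\ge1}f_{i,q}^2\big(1-(1-\omega_j)^q\big)\ \ge\ \omega_j\Big(f_{i,1}^2+(2-\omega_j)\sum_{q\ge2}f_{i,q}^2\Big).$$

For small $d_j$, the averages over $i$ of $f_{i,1}^2$ and $\sum_{q\ge2}f_{i,q}^2$ are $\zeta+O(d_j)$ and $1-\zeta+O(d_j)$. Hence

$$\omega_{j+1}\ge\omega_j\big(1+(1-\zeta)(1-\omega_j)-C\theta^j\big)-o(1). \tag{20}$$

Choose $j_0$ with $C\theta^{j_0}\le(1-\zeta)/4$. The number $\omega_{j_0}$ is bounded below. From then on, $\omega_j$ grows geometrically until it exceeds $1/2$. By concavity of the right side of (20), it then stays above $1/2$. After that point,

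$$1-\omega_{j+1}\le\tfrac{1+\zeta}2(1-\omega_j)+C\theta^j+o(1).$$

So $1-\omega_j\le C\theta^j+o(1)$, and therefore

$$\mathbf E\|X_j-x_j\|^2=1-2\sqrt{\iota_j}+v_j+\|u_j\|^2\le C\theta^j+o(1).$$

The claim follows from (14), since $r$ is Lipschitz and $\xi_{t+j}=r(x_j)+(\lambda_{t+j}-1)f(x_j)$. ∎

**Lemma 8.** *There is a constant $K$ such that, for large $n$, if $t$ is good then so is $t'=t+K$.*

**Proof.** For large $K$ we have $\|y_{t'}\|\le2$. We check the other two conditions in turn.

*The noise does not die out.* By Lemma 5, $P_{t'}y_{t'}=P_t(w_K-\sum_{l<K}b_lw_l)$ with bounded coefficients $b_l$. By Lemma 4(c) and (14), the inner products of $h_K$ with $P_tx_K$ and with $P_tw_l$, $l<K$, are all $o(1)$. By Lemma 7, $w_K$ is within $C\theta^K+o(1)$ of $ax_K+h_K$. Thus

$$\langle h_K,P_{t'}y_{t'}\rangle\ge(1-\zeta)\tau(P_t)-C\theta^K-o(1).$$

Since $\|h_K\|^2=1-\zeta+o(1)$ and $\tau(P_t)\ge\beta$, we get $\kappa_{t'}\ge\kappa_*$ for large $K$. So $t'$ is admissible.

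*The new window forgets its starting point.* Use primes for the window at $t'$. For $j\le k$, define

$$\bar x_1=A_{t'}y_{t'},\qquad\bar w_j=\lambda_{t'+j}F(\bar x_j,v_j'),\qquad\bar x_{j+1}=A_{t'}\bar w_j.$$

By (15), $\bar x_j=u_j'+o(1)$ and $\bar w_j=m_j'+o(1)$. By (7),

$$A_{t'}x=A_tx+\delta\sum_{s=1}^K\langle e_{t+s-1},x\rangle g_{t+s}.$$

Consequently, $x_1,\dots,x_K,\bar x_1,\dots,\bar x_k$ is itself a chain based at $t$, at a particular value of the parameters. We can therefore study the means of the new window as random vectors of the old one. Let $\bar u_j=\mathbf E\bar x_j$ and $\rho_j=\mathbf E\|\bar x_j-\bar u_j\|^2$, computed in this chain.

Write $\approx$ and $\lesssim$ for relations that hold up to an error that vanishes, uniformly in $t$, as $n\to\infty$ and then $K\to\infty$. Since $t$ is good, $\|z_{t'+j}\|$, $\|y_{t'+j}\|$ and $\lambda_{t'+j}$ are all $\approx1$. Applying (14) first at $t'$ and then at $t$ gives

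$$1\approx\|z_{t'+j}\|^2\approx\|u'_j\|^2+v'_j\approx\|\bar u_j\|^2+\rho_j+v_j'.$$

We have $\bar u_1=A_tm_K\approx0$. By Lemma 4(a), $\bar u_{j+1}\approx A_tF(\bar u_j,\rho_j+v_j')$. Since $F(0,1)=0$, induction gives $\bar u_j\approx0$ and $\rho_j+v_j'\approx1$ for $j\le k$.

Let $f_q$ be the normalized Hermite coefficients of $f$. Lemma 4(a) and (14) now give

$$\|m_j'\|^2\approx\mathbf EF(\sqrt{\rho_j}Z,v_j')^2\approx\sum_{q\ge1}f_q^2\min(\rho_j,1)^q\le\Psi(\rho_j).$$

By (16) at $t'$, we have $v'_{j+1}\ge\|y_{t'+j}\|^2-\|m_j'\|^2-o(1)$. Hence $\rho_{j+1}\lesssim\Psi(\rho_j)$. Also $\rho_1\approx1-v_1'=1-\kappa_{t'}^2\le1-\kappa_*^2$. By the choice of $k$, $\rho_k\lesssim\varepsilon^2/16$. Therefore $d_k'\approx\sqrt{\rho_k}+\rho_k\lesssim\varepsilon/2$, and $t'$ is good once $K$ and $n$ are large. ∎

Each application of Lemma 8 restores the same three conditions, so errors do not accumulate. All the times $-1,K-1,2K-1,\dots$ up to $(1-2\beta)n$ are good.

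**Proposition 9.** *Let $B_t$ be $\mathcal F_t$-measurable with $\|B_t\|\le1$, and fix $j,l\ge1$. With probability tending to one, for all $0\le t\le(1-3\beta)n$, we have $\|y_t\|\le C$ and*

$$\big|\langle\xi_{t+j},B_t\xi_{t+l}\rangle-(1-\zeta)\mathbf 1_{j=l}\,\tau(B_t)\big|\le C\theta^{\min(j,l)}+o(1).$$

*The bound on $\|y_t\|$ can be taken independent of $\delta$.*

**Proof.** Every time is at most $K$ steps after a good time, so Lemma 5 bounds $\|y_t\|$. The orbit does not depend on $\delta$, so we may use the bound obtained for $\delta=1/2$. This also settles the case $\min(j,l)\le K$. Otherwise, use the first good time $t'\ge t$. Include $B_t$ in the list for (14) at $t'$, and apply Lemmas 4(c) and 7. ∎

### 4.6 Replacing the residuals

Concentration of quadratic forms is known to determine the spectrum when the columns are independent (Bai and Zhou, 2008). Here we need a version for blocks of dependent columns.

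Fix $\gamma>0$ and put $\Phi(Y)=T^{-1}\log\det(I+YY^T/(\gamma n))$. Deleting a column $y$ changes $\Phi$ by at most $\|y\|^2/(\gamma T)$. By the Hoffman–Wielandt inequality, moving every column by at most $s$ changes $\Phi$ by $O(s)$.

Fix $J$. Let $\tilde\xi_t$ be i.i.d. $\mathcal N(0,(1-\zeta)I)$ vectors, independent of the network and included in every $\mathcal F_t$. For $J\le t\le T$, define

$$y_t^\circ=\sum_{j<J}(aW_\circ)^j\xi_{t-j},\qquad\tilde y_t=\sum_{j<J}(aW_\circ)^j\tilde\xi_{t-j}.$$

We have $y_t=\sum_{j<J}(aW)^j\xi_{t-j}+(aW)^Jy_{t-J}$ and $\|W-W_\circ\|=O(\delta)$. Hence, with constants independent of $\delta$,

$$|\Phi(Y)-\Phi(Y^\circ)|\le C(J+1)|a|^J+C_J\delta+o(1). \tag{21}$$

Now keep $J$ and $\delta$ fixed, and let the constants depend on them. Divide time into alternating gaps of length $\ell+J$ and blocks of length $\ell^2$. Deleting the gaps from $Y^\circ$ or $\tilde Y$ changes $\Phi$ by $O(1/\ell)$.

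Replace the blocks of $Y^\circ$ by those of $\tilde Y$ one at a time, from the last to the first. At a given step, let $Y_*$ consist of the earlier blocks of $Y^\circ$ and the later blocks of $\tilde Y$. Put $R=(\gamma+Y_*Y_*^T/n)^{-1}$. The current block contributes

$$\log\det\big(I+(\langle y^\circ_s,Ry^\circ_{s'}\rangle)_{s,s'}\big)$$

to $T\Phi$ before the replacement, and the same expression with $\tilde y$ after it.

The matrices $(W_\circ^j)^TRW_\circ^l$ are measurable at the start of the preceding gap, so Proposition 9 applies to them. They are also independent of the $\tilde\xi$'s used in the current block, so Gaussian concentration gives the same limiting values for $\tilde\xi$. The two $\ell^2\times\ell^2$ matrices thus differ entrywise by at most $C\theta^\ell+o(1)$, uniformly over the blocks.

On positive semidefinite matrices, $\log\det(I+\cdot)$ is 1-Lipschitz for the trace norm. There are at most $T/\ell^2$ blocks, so

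$$|\Phi(Y^\circ)-\Phi(\tilde Y)|\le C/\ell+C\ell^2\theta^\ell+o(1). \tag{22}$$

As $\ell$ is arbitrary, this difference tends to zero in probability.

### 4.7 Calculation of moments

Let $N,N_0,N_1,\dots$ be standard Gaussian $n\times T$ matrices, and let $W,W_1,W_2,\dots$ be weight matrices, all independent. Let $S$ be the cyclic shift of size $T$.

**Lemma 10.** *Let $T/n\to\alpha\in(0,\infty)$, and fix real numbers $b_0,\dots,b_J$. The Gram matrices of*

$$\sum_jb_jW^jNS^j,\qquad\sum_jb_jW^jN_j,\qquad\sum_jb_jW_1\cdots W_jN_j$$

*have the same limiting spectral moments, in probability.*

**Proof.** The moments have vanishing variance by Poincaré's inequality, so we compare their means. Expand the $p$th moment of the first model and apply Wick's formula to $N$. The leading terms are the noncrossing pairings of the $p$ letters $N$ with the $p$ letters $N^T$. The $p$ chords of such a pairing cut the disc into $p+1$ faces, whose adjacency graph is a tree. Each face contributes the normalized trace either of a power of $S$ or of a product of $W$'s and $W^T$'s.

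A chord $e$ joins a letter $N$ with exponent $j(e)$ to a letter $N^T$ with exponent $j'(e)$. For both kinds of face, the trace tends to zero unless the sum of $j(e)-j'(e)$ over the bounding chords vanishes. Removing leaves of the tree one at a time shows that $j(e)=j'(e)$ for every chord. This is the constraint that independence of the $N_j$ imposes in the second model. So the first two models agree.

The remaining traces are those of products $\prod_eW^{j(e)}(W^{j(e)})^T$. Their limits count noncrossing pairings of $W$'s with $W^T$'s. Read such a product as a path that steps up at each $W$ and down at each $W^T$. The letters enclosed by a pair are balanced, so paired steps lie between the same two heights. Labeling the steps between heights $l-1$ and $l$ by $W_l$ therefore excludes no pairing. This labeling gives the third model. ∎

Take $b_j=\sqrt{1-\zeta}\,a^j$ for $j<J$ and $b_J=0$. Up to boundedly many columns, the first model has the law of $\tilde Y$. The third model is obtained from the zero matrix by $J$ steps of

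$$X\mapsto aWX+\sqrt{1-\zeta}\,N,$$

with fresh $W$ and $N$ at each step. Given $X$, the new rows are i.i.d. Gaussian with covariance $\zeta X^TX/n+(1-\zeta)I$. So the common limit is the compactly supported law $\mu^{(J)}$ obtained by applying $\Pi$ to the point mass at zero $J$ times.

In (21), let $n\to\infty$, then $\delta\to0$, then $J\to\infty$. Using (22) and the convergence $\mu^{(J)}\to\mu_{\alpha,\zeta}$ in Wasserstein-1 distance, we find that for every $\gamma>0$,

$$\int\log(1+x/\gamma)\,\rho_M(dx)\to\int\log(1+x/\gamma)\,\mu_{\alpha,\zeta}(dx)$$

in probability. The first moment of $\rho_M$ is bounded, and these integrals determine the Stieltjes transform on the negative axis. This proves Theorem 1 for $\alpha<1$.

For $\alpha=1$, delete a fraction $s$ of the columns. By interlacing, this changes the spectral distribution function by $O(s)$. The same applies to the Gaussian models, so $\mu_{1-s,\zeta}\to\mu_{1,\zeta}$ as $s\to0$. The case $\alpha=1$ follows. ∎

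## 5. Applications

### 5.1 The dimension of an orbit

If $\nu$ has mean one, then $\mathrm{MP}_\alpha\boxtimes\nu$ has mean one and variance $\alpha+\operatorname{Var}\nu$. The iterates of $\Pi$ started from the point mass at $1$ thus have bounded variance. The fixed point equation then gives

$$\operatorname{Var}\mu_{\alpha,\zeta}=\frac{\alpha}{1-\zeta^2}.$$

Define the effective dimension per neuron by $D=\alpha/\int x^2\mu_{\alpha,\zeta}(dx)$. This is the participation ratio of the limiting spectrum, and it satisfies

$$\frac1D=\frac1\alpha+\frac1{1-\zeta^2}.$$

The first term comes from the finite observation time and the second from the network.

### 5.2 Memorizing a sequence

Let $b\sim\mathcal N(0,I_T)$ be a target sequence independent of the network. Train a readout $w$ by minimizing $|b-Y^Tw/\sqrt n|^2+\gamma|w|^2$, with Euclidean norms and $\gamma>0$. The residual is $\gamma(M+\gamma)^{-1}b$. Let $E_{\rm train}$ be its mean square per time step, averaged over $b$.

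**Corollary 11.** *Under the assumptions of Theorem 1, $E_{\rm train}\to-\gamma^2G'(-\gamma)$ in probability. For fixed $\alpha$ and $\gamma$, the limit is nondecreasing in $\zeta$.*

**Proof.** We have $E_{\rm train}=\int\gamma^2(x+\gamma)^{-2}\rho_M(dx)$, which gives the limit. The integrand is bounded and convex on $[0,\infty)$, so it suffices to compare the iterates of $\Pi$ in convex order.

Among laws of $x$ with mean one, the law of $1+\zeta(x-1)$ increases in convex order both with $\zeta$ and with the law of $x$. The map $\nu\mapsto\mathrm{MP}_\alpha\boxtimes\nu$ preserves this order on compactly supported laws. Indeed, two ordered laws can be approximated by the spectra of diagonal matrices $\Sigma,\Sigma'$, with $\Sigma$ a convex combination of permutations of $\Sigma'$. For convex $\phi$, the function $\Sigma\mapsto\mathbf E\operatorname{tr}\phi(N\Sigma N^T/n)$ is convex and invariant under permutations.

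Now iterate $\Pi$ from the point mass at $1$ and pass to the limit. ∎

## 6. Conclusions

For Gaussian weights and the activations of Section 2.1, the first $n$ states of a noiseless orbit have a spectrum that depends on $f$ only through $\zeta$. Replacing independent samples by consecutive states, and independent layers by one repeated layer, does not change the limiting spectrum.

Our results have three limitations. They concern the bulk of the spectrum and say nothing about extreme eigenvalues. The depth bound $n^{1/4}$ in Theorem 2 comes from our estimates and is unlikely to be sharp. Finally, the proof of Theorem 1 stops at $T=n$, when no unrevealed direction of $W$ remains. We expect (6) to hold for every $\alpha>1$, but we have not proved this.

## Appendix A. Proof of Theorem 2

By passing to subsequences, we may assume that $L$ is constant or that $L\to\infty$. Let $y_0=x,y_1,\dots,y_L$ be the successive images of one input column, and let $z_l=Wy_{l-1}$. Use primes for a second, independent input.

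**Two inputs.** Apply Gram–Schmidt to $y_0,y_0',y_1,y_1',\dots$ and reveal $W$ in these directions, as in Section 4.1. Together with $x$ and $x'$, the revealed vectors form a standard Gaussian matrix $N$ with $2L+2$ columns. Every pre-activation has the form $Nc$, where $c$ has no component on the two input columns. The Euclidean inner products of these coefficient vectors equal the overlaps $\langle\cdot,\cdot\rangle$ of the preceding states.

For $\phi,\psi\in\{\mathrm{id},f,r\}$, let $\Delta(c,c')$ be $\langle\phi(Nc),\psi(Nc')\rangle$ minus its mean at fixed $c,c'$. Put $\epsilon=C\sqrt{L\log n/n}$. Bernstein's inequality and a net show that, with probability at least $1-n^{-10}$,

$$|\Delta(c,c')|\le\epsilon,\qquad|\Delta(c,c')-\Delta(c_0,c_0')|\le\epsilon\big(|c-c_0|+|c'-c_0'|+1/n\big) \tag{23}$$

for all vectors of Euclidean length at most $2$. We work on this event.

In the plain case, the squared norms follow $q\mapsto V(q)+O(\epsilon)$, so they remain $1+O(\epsilon)$. In the normalized case, the rescaling factors are $1+O(\epsilon)$. The overlap of an input with any other state is $O(\epsilon)$. If two distinct states have overlap $\rho$, their successors have overlap at most $\zeta|\rho|+\rho^2+C\epsilon$ in absolute value. Hence all overlaps are $O(\epsilon)$.

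Since $L\epsilon\to0$, the Gram matrix of the states is at least $I/2$. Each state thus has a projection of norm $O(\sqrt L\epsilon)$ on the span of its predecessors. So each coefficient vector is within $O(\sqrt L\epsilon)$ of its own coordinate vector. Also, the Gaussian mean of $\langle r(Nc),r(Nc')\rangle$ is $O(\epsilon^2)$ for distinct pre-activations, because $r$ has no constant or linear Hermite term. By (23),

$$\langle r(z_l),r(z_l')\rangle=\langle r(g_l),r(g_l')\rangle+O(\sqrt L\epsilon^2), \tag{24}$$

where the $g_l$ and $g'_l$ are distinct columns of $N$. For $L\le n^{1/4}$, the error is $o(n^{-1/2})$.

**Quadratic forms.** Fix $J$, and stack the vectors $r(z_{L-j})/\sqrt{1-\zeta}$, $j<J$, into a vector $\xi\in\mathbb R^d$. If $L$ is constant, take $J=L$ and append $x$ to the stack. Set $\xi=0$ if $|\xi|^2>2d$, which has probability $O(n^{-10})$.

By (23), $|\xi|^2/d\to1$. By (24), $\xi\cdot\xi'/\sqrt d$ is within $o(1)$ of a normalized sum of independent centered variables with variance one and bounded moments. Hence $\mathbf E(\xi\cdot\xi')^4=(3+o(1))d^2$.

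Let $\mathcal T=\mathbf E[\xi^{\otimes4}\mid W]$, and let $\mathcal T_0$ be the fourth moment tensor of a standard Gaussian vector in $\mathbb R^d$. Given $W$, the vectors $\xi$ and $\xi'$ are i.i.d. The following identity is familiar from the theory of spherical designs (Venkov, 2001):

$$\mathbf E\|\mathcal T-\mathcal T_0\|_F^2=\mathbf E(\xi\cdot\xi')^4-6\,\mathbf E|\xi|^4+3d(d+2).$$

The right side is $o(d^2)$. For every symmetric traceless $B$ with $\|B\|\le2$,

$$\mathbf E[(\xi^TB\xi)^2\mid W]\le\|B\|_F^2\,\big(2+\|\mathcal T-\mathcal T_0\|_F\big)\le4d\,\big(2+\|\mathcal T-\mathcal T_0\|_F\big).$$

It follows that $\mathbf E|\xi^TB\xi-\operatorname{tr}B|=o(n)$, uniformly over bounded matrices $B$ that are independent of $x$ given $W$.

**Replacement.** Expand each column of $Y^L$ as

$$y_L=\sum_{j<J}(aW)^jr(z_{L-j})+(aW)^Jy_{L-J}+o(1).$$

If $L\to\infty$, discard the second term, which has norm $O((J+1)|a|^J)$. In both cases, what remains is a linear function of $\xi$ that depends only on $W$ and is bounded on $\{\|W\|\le3\}$.

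Replace the stacks $\xi$ by standard Gaussian vectors one column at a time, as in Section 4.6. The resolvent of the other columns is independent of the current input given $W$. Each step therefore changes the log-determinant by $o(1)$ in $L^1$, and the total change is $o(m)$.

We arrive at the second model of Lemma 10. If $L$ is constant, its coefficients are $b_j=\sqrt{1-\zeta}\,a^j$ for $j<L$ and $b_L=a^L$. The third model then has the limit $\Pi^L(\mathrm{MP}_\alpha)$. If $L\to\infty$, the limit is $\mu^{(J)}$. Letting $J\to\infty$ gives $\mu_{\alpha,\zeta}$, which is also the limit of $\Pi^L(\mathrm{MP}_\alpha)$. ∎
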